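# ON EXTENDING THE QUASIDIFFERENTIAL KERNEL TO ALL QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Xia proved that, under two hypotheses, the kernel of a quasidifferentiable function is one of its quasidifferentials. We assign to every quasidifferentiable function on $\mathbb R^n$ a quasidifferential that equals the kernel exactly when these hypotheses hold. It is a Lipschitz function of the class of quasidifferentials, with constant 30 in every dimension. A second assignment commutes with linear changes of variables and equals the kernel whenever the kernel is a quasidifferential. For $n\ge3$ we show that no assignment is both Lipschitz and compatible with all linear changes of variables, and that the kernel itself is a quasidifferential only for a nowhere dense set of directional derivatives.

AMS subject classification: 49J52, 52A20.

Key words: Quasidifferential, kernel, Lipschitz selection, difference of sublinear functions.

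## 1. Introduction

Let $f$ be quasidifferentiable at $x\in\mathbb R^n$ in the sense of Demyanov and Rubinov [2]. Write $\delta^*(\cdot|A)$ for the support function of $A$. The class $\mathcal Df(x)$ of quasidifferentials consists of the pairs $[\underline\partial f(x),\overline\partial f(x)]$ of nonempty compact convex sets with
$$f'(x;\cdot)=\delta^*(\cdot\,|\,\underline\partial f(x))-\delta^*(\cdot\,|-\overline\partial f(x)).$$
Hiriart-Urruty [8] noted the lack of a rule that singles out one member of this class. In search of one, Xia [14] studied the directional subderivative and superderivative
$$\underline f'(x;d)=\inf_{\mathcal Df(x)}\delta^*(d\,|\,\underline\partial f(x)+\overline\partial f(x)),\qquad \overline f'(x;d)=\inf_{\mathcal Df(x)}\delta^*(d\,|\,\overline\partial f(x)-\overline\partial f(x)),$$
and the sets
$$S=\bigcap_{\mathcal Df(x)}(\underline\partial f(x)+\overline\partial f(x)),\qquad T=\bigcap_{\mathcal Df(x)}(\overline\partial f(x)-\overline\partial f(x)).$$
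We call $[S,T]$ the *kernel*. Xia works with a *$\Theta$-equivalent bounded subfamily*, that is, a uniformly bounded subfamily of $\mathcal Df(x)$ that gives the same two infima. He also makes two hypotheses.

$(H^+)$ Whenever $\langle\cdot,d\rangle$ has a unique maximizer $u$ on $S$, there are sets $C_i=\underline\partial_if(x)+\overline\partial_if(x)$ formed from quasidifferentials, points $u_i\in C_i$, and normal vectors $d_i$ to $C_i$ at $u_i$, such that $u_i\to u$ and $d_i\to d$.

$(H^-)$ The same holds for $T$ and the sets $\overline\partial_if(x)-\overline\partial_if(x)$.

His main theorem [14, Theorems 2.5–2.7] says that $\underline f'(x;\cdot)$ and $\overline f'(x;\cdot)$ are then the support functions of $S$ and $T$, and that $[S,T]\in\mathcal Df(x)$. He asks whether the hypotheses always hold.

The kernel is a quasidifferential for $n=1$, by Gao [3], and for $n=2$, by Gao, Xia and Zhang [5]. The planar case reflects the uniqueness of minimal pairs up to translation [6], [13]. In higher dimensions, Zhang, Xia, Gao and Wang [16] gave criteria. Gao [4] settled the case in which the Demyanov and Minkowski differences of $\underline\partial f(x)$ and $-\overline\partial f(x)$ coincide. A variant of the kernel is treated in [9]. For $n\ge3$ these results all carry restrictions on $f$.

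We remove the restrictions by extending the kernel. For every $n$ and every $f$ quasidifferentiable at $x$, we construct two quasidifferentials that depend only on $f'(x;\cdot)$ and contain the kernel componentwise.

- $D_\sharp f(x)$ equals the kernel if and only if $(H^+)$ and $(H^-)$ hold. It is 30-Lipschitz with respect to the Hausdorff distance between the classes $\mathcal Df(x)$ (Theorem 2.5). Xia's conclusions above are the case in which a certain number $e\ge0$ vanishes.
- $D_\natural f(x)$ equals the kernel whenever the kernel is a quasidifferential. It commutes with surjective linear changes of variables. It is locally Lipschitz on an open set of directional derivatives, which is dense if $n\ge2$ (Theorem 2.8).

Section 3 gives calculus rules. Section 4 shows that for $n\ge3$ the kernel has to be modified (Theorem 4.2) and that the two extensions cannot be merged (Theorem 4.3). It also answers Xia's question within his own setting: either hypothesis can fail while the other holds and a $\Theta$-equivalent bounded subfamily exists (Theorem 4.4).

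Two ideas are borrowed. Taking the greatest representation below a given bound, and reaching it by alternating convexification, goes back to Zalgaller [15]; see also [7]. Cutting a convex set with a ball whose radius is twice the distance to the set is the device of the intersection lemma [1, Section 9.4]. For convex sets in infinite dimensions this device cannot by itself give a Lipschitz choice of a point [11]. Here the order structure of $\mathcal Df(x)$ supplies the point.

We now fix notation. Let $|\cdot|$ be the Euclidean norm and $B_1$ the closed unit ball. For a positively homogeneous function $\psi$ put $\|\psi\|=\sup_{B_1}|\psi|$ and $\check\psi(d)=\psi(-d)$. Let $\operatorname{co}\psi$ be its greatest sublinear minorant.

Let $X_n$ be the space of differences of finite sublinear functions on $\mathbb R^n$. Everything above depends only on $h=f'(x;\cdot)\in X_n$, and each $h\in X_n$ is its own directional derivative at $0$. Put
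$$G(h)=\{g:\ g\text{ and }g+h\text{ are sublinear}\}.$$
The map $g\mapsto[\partial(g+h)(0),-\partial g(0)]$ is a bijection of $G(h)$ onto $\mathcal Df(x)$. Define
$$W_h=\inf_{g\in G(h)}(g+\check g),\qquad \sigma_h=\operatorname{co}(h+W_h),\qquad \tau_h=\operatorname{co}W_h,$$
and let $\omega_h$ be the lower semicontinuous hull of $W_h$. Then
$$\underline f'(x;\cdot)=h+W_h,\quad \overline f'(x;\cdot)=W_h,\quad \delta^*(\cdot|S)=\sigma_h,\quad \delta^*(\cdot|T)=\tau_h .$$
Since $T=-T$, the kernel is a quasidifferential if and only if $\sigma_h=\tau_h+h$.

The distance between two pairs of sets is the larger of the Hausdorff distances between their components. Let $\Delta(h_1,h_2)$ be the resulting Hausdorff distance between the classes of $h_1$ and $h_2$. Directly from the definition,
$$\|h_1-h_2\|,\ \ \|W_{h_1}-W_{h_2}\|,\ \ \|\omega_{h_1}-\omega_{h_2}\|\ \le\ 2\Delta(h_1,h_2).\tag{1.1}$$
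For sublinear $a,b$ we also have
$$\Delta(h,h+a-b)\le\max\{\|a\|,\|b\|\}.\tag{1.2}$$
Indeed, adding $(a,b)$ to a pair $(g+h,g)$ gives a representation of $h+a-b$, and adding $(b,a)$ leads back to one of $h$. Thus $\Delta$ is a metric on $X_n$. All topological statements about $X_n$ refer to it. We make no claim of continuity in the point $x$.

## 2. Structure of the extended kernels

We first collect the properties of $W_h$ that will be needed. The function $h^\diamond$ below is the Michel–Penot derivative [10] of $h$ at $0$.

**Proposition 2.1.** Let $h,h_1,h_2\in X_n$.

(a) $W_h$ is even, nonnegative and upper semicontinuous. Moreover, $W_{-h}=W_h+h+\check h$ and $W_{h_1+h_2}\le W_{h_1}+W_{h_2}$.

(b) The function $h^\diamond(d)=\sup_u[h(u+d)-h(u)]$ is sublinear, and $h^\diamond\le h+W_h$. In particular $S\ne\emptyset$. Let $N_h$ be the null space of the seminorm $h^\diamond+\check h^\diamond$, and let $\Pi$ be a linear projection with kernel $N_h$. Then $g\circ\Pi\in G(h)$ for all $g\in G(h)$, so $W_h=0$ on $N_h$.

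(c) If $L$ is a linear map onto $\mathbb R^n$, then $W_{h\circ L}=W_h\circ L$.

(d) Suppose that $h=r-s$ near $z$, where $r$ is differentiable at $z$ and $s$ is a seminorm with $s(z)=0$. Then $g'(z;\cdot)-s$ is sublinear for every $g\in G(h)$, and $W_h\ge2s$.

**Proof.** (a) The function $W_h$ is an infimum of seminorms. Also $G(-h)=G(h)+h$ and $G(h_1)+G(h_2)\subset G(h_1+h_2)$.

(b) Sublinearity is immediate. For $g\in G(h)$ we have $h(u+d)-h(u)\le(g+h)(d)+g(-d)$, which gives the inequality. If $d\in N_h$, the supremum and the infimum of $h(u+d)-h(u)$ over $u$ agree, so $h(u+d)=h(u)+h(d)$ for all $u$. Hence $h-h\circ\Pi$ is linear, and $g\circ\Pi+h$ is sublinear.

(c) If $g\in G(h)$, then $g\circ L\in G(h\circ L)$, which gives "$\le$". Conversely, let $g\in G(h\circ L)$ and $Ld\ne0$. Choose a linear right inverse $J$ of $L$ with $JLd=d$. Then $g\circ J\in G(h)$, so $g(d)+g(-d)\ge W_h(Ld)$. The case $Ld=0$ is trivial.

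(d) The function $(g+h)'(z;\cdot)=g'(z;\cdot)-s+\langle\nabla r(z),\cdot\rangle$ is sublinear. Now use $g\ge g'(z;\cdot)$ and the fact that $p+\check p\ge0$ for sublinear $p$. $\square$

The next lemma identifies Xia's hypotheses. No bounded subfamily is assumed.

**Lemma 2.2.** $(H^+)$ holds if and only if $h+\omega_h=\sigma_h$, and $(H^-)$ holds if and only if $\omega_h=\tau_h$. Consequently, both hold if and only if $\omega_h\in G(h)$.

**Proof.** We treat $(H^+)$; the other case is the same. Since $\sigma_h$ is continuous, $\sigma_h\le h+\omega_h$, with equality everywhere if and only if $h+\omega_h$ is convex.

Assume $(H^+)$. If $\langle\cdot,d\rangle$ has a unique maximizer $u$ on $S$, then
$$(h+\omega_h)(d)\le\liminf\delta^*(d_i|C_i)=\lim\langle u_i,d_i\rangle=\sigma_h(d).$$
Such $d$ are dense, so lower semicontinuity gives $h+\omega_h\le\sigma_h$ everywhere.

Conversely, assume $h+\omega_h=\sigma_h$, and let $u$ maximize $\langle\cdot,d\rangle$ on $S$. There are vectors $c_i\to d$ and sets $C_i$ as in $(H^+)$ with $\delta^*(c_i|C_i)\to\langle u,d\rangle$. Let $u_i$ be the point of $C_i$ nearest to $u+c_i$. Then $d_i=u+c_i-u_i$ is normal to $C_i$ at $u_i$. Since $u\in C_i$, we have $\langle d_i,u-u_i\rangle\le0$, and hence
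$$|u-u_i|^2\le\langle c_i,u_i-u\rangle\le\delta^*(c_i|C_i)-\langle c_i,u\rangle\to0 .$$
Thus $u_i\to u$ and $d_i\to d$. $\square$

Both extensions come from one construction. Let $\varphi$ be positively homogeneous with $\|\varphi\|<\infty$, and let $\rho$ be a seminorm. Call $(h,\varphi,\rho)$ *admissible* if the set
$$P_\varepsilon=\{g\in G(h):\ |g-\varphi|\le\varepsilon\rho\}$$
is nonempty for some $\varepsilon\ge0$. Let $e=e(h,\varphi,\rho)$ be the infimum of such $\varepsilon$.

**Lemma 2.3.** For an admissible triple, $P_e\neq\emptyset$. The set $\{g\in G(h):g\le\varphi+2e\rho\}$ has a greatest element $k=k(h,\varphi,\rho)$, and
$$\varphi\le k\le\varphi+2e\rho .$$
Moreover, $e=0$ if and only if $\varphi\in G(h)$, and then $k=\varphi$.

**Proof.** A sublinear function bounded above by $M|\cdot|$ is $M$-Lipschitz, and $G(h)$ is closed under pointwise limits. So the nested sets $P_\varepsilon$, $\varepsilon>e$, are nonempty and compact for $\|\cdot\|$. Their intersection $P_e$ therefore contains some $g_0$.

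The function $g_0+e\rho$ belongs to $G(h)$ and lies between $\varphi$ and $\varphi+2e\rho$. Let $k$ be the pointwise supremum of all $g\in G(h)$ with $g\le\varphi+2e\rho$. Both $k$ and $k+h=\sup(g+h)$ are finite and sublinear, so $k\in G(h)$. The last assertion is now clear. $\square$

**Lemma 2.4.** Let $(h_i,\varphi_i,\rho_i)$, $i=1,2$, be admissible, with associated $e_i$ and $k_i$. Put $\rho_0=\min\{\rho_1,\rho_2\}$. Suppose that, for some $\theta\ge1$ and $\eta>0$:

(i) $\rho_1\le\theta\rho_2$ and $\rho_2\le\theta\rho_1$;

(ii) $|\varphi_1-\varphi_2|\le2\eta\rho_0$;

(iii) each member of either $G(h_i)$ differs by at most $\eta\rho_0$ from some member of the other.

Then $e_1\le\theta e_2+3\eta$, and
$$k_1\le k_2+\big[6(\theta^2-1)e_2+(18\theta+10)\eta\big]\rho_2 .$$

**Proof.** Choose $g_2\in G(h_2)$ with $|g_2-\varphi_2|\le e_2\rho_2$, and $g_1\in G(h_1)$ with $|g_1-g_2|\le\eta\rho_0$. Then $|g_1-\varphi_1|\le(\theta e_2+3\eta)\rho_1$, which proves the first inequality.

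Next choose $q\in G(h_2)$ with $|q-k_1|\le\eta\rho_0$. Then
$$q\le\varphi_2+2e_1\rho_1+3\eta\rho_2\le\varphi_2+(2e_2+s)\rho_2,\qquad s=2(\theta^2-1)e_2+(6\theta+3)\eta .$$
Put $t=s/(e_2+s)$. The function $(1-t)q+tg_2$ belongs to $G(h_2)$ and is at most
$$\varphi_2+[(1-t)(2e_2+s)+te_2]\rho_2=\varphi_2+2e_2\rho_2 .$$
It is therefore at most $k_2$. Hence
$$q-k_2\le t(q-g_2)\le t(3e_2+s)\rho_2\le3s\rho_2 ,$$
and so $k_1\le k_2+(\eta+3s)\rho_2$. $\square$

The triple $(h,\omega_h,|\cdot|)$ is always admissible. Write $e(h)$ and $k_h$ for the associated number and function. Let
$$D_\sharp f(x)=[\underline\partial_\sharp f(x),\overline\partial_\sharp f(x)]=[\partial(k_h+h)(0),-\partial k_h(0)].$$

**Theorem 2.5.** Let $n\ge1$, let $f$ be quasidifferentiable at $x\in\mathbb R^n$, and put $h=f'(x;\cdot)$.

(a) $D_\sharp f(x)\in\mathcal Df(x)$. For every quasidifferential of $f$ at $x$,
$$S\subset\underline\partial_\sharp f(x)\subset\underline\partial f(x)+\overline\partial f(x)+2e(h)B_1,$$
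$$T\subset\overline\partial_\sharp f(x)\subset\overline\partial f(x)-\overline\partial f(x)+2e(h)B_1 .$$

(b) The following are equivalent: $(H^+)$ and $(H^-)$ hold; $e(h)=0$; $D_\sharp f(x)=[S,T]$.

(c) $\|k_h-\omega_h\|\le2\|g-\omega_h\|$ for every $g\in G(h)$.

(d) For $h_i=f_i'(x_i;\cdot)\in X_n$, $i=1,2$, the distance between $D_\sharp f_1(x_1)$ and $D_\sharp f_2(x_2)$ is at most $30\,\Delta(h_1,h_2)$. Also $|e(h_1)-e(h_2)|\le3\Delta(h_1,h_2)$.

**Proof.** By Lemma 2.3, $k_h\in G(h)$ and $\omega_h\le k_h\le\omega_h+2e(h)|\cdot|$. This gives (c). It also gives (a), because $\tau_h\le\omega_h$, $\sigma_h\le h+\omega_h$, and $\omega_h\le g+\check g$ for all $g\in G(h)$.

By Lemmas 2.2 and 2.3, the first two conditions in (b) are equivalent. They give $k_h=\omega_h=\tau_h$ and $k_h+h=\sigma_h$. Conversely, if $D_\sharp f(x)=[S,T]$, then $k_h=\tau_h\le\omega_h\le k_h$, so $\omega_h\in G(h)$.

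For (d), apply Lemma 2.4 in both orders, with $\theta=1$ and any $\eta>\Delta(h_1,h_2)$. Condition (ii) follows from (1.1). We obtain the estimate for $e$, and $\|k_{h_1}-k_{h_2}\|\le28\Delta(h_1,h_2)$. Adding the bound (1.1) for $\|h_1-h_2\|$ gives the estimate for the first components. $\square$

**Corollary 1.** If $(H^+)$ and $(H^-)$ hold, then $[S,T]\in\mathcal Df(x)$. If, in addition, a $\Theta$-equivalent bounded subfamily exists, then $\underline f'(x;\cdot)=\delta^*(\cdot|S)$ and $\overline f'(x;\cdot)=\delta^*(\cdot|T)$.

**Proof.** The first assertion follows from (a) and (b). In the second, $W_h$ is an infimum of functions with a common Lipschitz constant, so $W_h=\omega_h$. Lemma 2.2 now applies. $\square$

This is Xia's theorem, and its first part turns out not to need the bounded subfamily. For $n\le2$, every quasidifferential contains a translate of one fixed minimal pair [6], [13]. A single $g$ then attains $W_h$ in all directions. So $e(h)=0$, and $D_\sharp f(x)$ is the kernel of [3] and [5].

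Like the kernel, $D_\sharp f(x)$ is given by intersections. Write $A\ominus B=\{v:v+B\subset A\}$.

**Proposition 2.6.** Fix any $[A,-B]\in\mathcal Df(x)$, and put
$$T_0=\bigcap_{\mathcal Df(x)}\big(\overline\partial f(x)-\overline\partial f(x)+2e(h)B_1\big),$$
$$S_j=(T_j+A)\ominus B,\qquad T_{j+1}=(S_j+B)\ominus A\qquad(j\ge0).$$
Then $D_\sharp f(x)=[\bigcap_jS_j,\,-\bigcap_jT_j]$.

**Proof.** The support functions of these sets are $t_0=\operatorname{co}(W_h+2e(h)|\cdot|)$, $s_j=\operatorname{co}(t_j+h)$ and $t_{j+1}=\operatorname{co}(s_j-h)$. By induction, $k_h\le t_j$ and $k_h+h\le s_j$. Also $t_{j+1}+h\le s_j\le t_j+h$.

Hence $t_j$ decreases to some $t\ge k_h$, and $s_j$ decreases to $t+h$. Thus $t\in G(h)$. Since $t_0$ is continuous, $t\le t_0\le\omega_h+2e(h)|\cdot|$. Therefore $t=k_h$. $\square$

The Euclidean norm enters the definition of $D_\sharp$. We now replace it by a seminorm determined by $h$. Put
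$$\rho_h=\operatorname{co}(W_h+W_{-h}),\qquad \varphi_h=\max\{\tau_h,\ \sigma_h-h\},$$
$$X_n^+=\{h\in X_n:\ W_h\ge c|\cdot|\text{ for some }c>0\}.$$

**Lemma 2.7.** (a) The triple $(h,\varphi_h,\rho_h)$ is admissible for every $h\in X_n$.

(b) $X_n^+$ is open, and it is dense if $n\ge2$.

(c) Let $\psi_1,\psi_2$ be positively homogeneous, let $\ell$ be linear, and suppose that $c|\cdot|\le\psi_i-\ell\le M|\cdot|$ with $c>0$. Then
$$\|\operatorname{co}\psi_1-\operatorname{co}\psi_2\|\le(M/c)\|\psi_1-\psi_2\|.$$

**Proof.** (a) The function $\rho_h$ is even, so it is a seminorm. By Proposition 2.1(a),(b), $\rho_h\ge h^\diamond+\check h^\diamond$, so its null space lies in $N_h$. By Proposition 2.1(b), some $g\in G(h)$ factors through $\Pi$. Hence $|g|\le M\rho_h$ for some $M$. Finally, $0\le\varphi_h\le W_h\le g+\check g\le2M\rho_h$.

(b) Openness follows from (1.1). Given $h$, choose linearly independent points $z_1,z_2$ at which $h$ is differentiable, and put $s_i=\operatorname{dist}(\cdot,\mathbb Rz_i)$. For $h_\eta=h-\eta(s_1+s_2)$ with $\eta>0$, Proposition 2.1(d) gives $W_{h_\eta}\ge2\eta\max\{s_1,s_2\}$. The right side is a norm, and $\Delta(h,h_\eta)\le2\eta$ by (1.2).

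(c) We have $\psi_1-\ell\le(1+\|\psi_1-\psi_2\|/c)(\psi_2-\ell)$. Apply $\operatorname{co}$, and then interchange the indices. $\square$

Let $D_\natural f(x)$ be the quasidifferential corresponding to $k(h,\varphi_h,\rho_h)$.

**Theorem 2.8.** Let $n\ge1$, and let $f$ be quasidifferentiable at $x\in\mathbb R^n$.

(a) $D_\natural f(x)$ is a quasidifferential that contains the kernel componentwise. It equals the kernel whenever the kernel is a quasidifferential.

(b) If $L$ is a linear map onto $\mathbb R^n$ and $Ly=x$, then $D_\natural(f\circ L)(y)=L^{\mathsf T}D_\natural f(x)$, componentwise.

(c) As a function of $h=f'(x;\cdot)$, $D_\natural f(x)$ is locally Lipschitz on $X_n^+$.

**Proof.** (a) This follows from Lemma 2.3, since $\varphi_h=\tau_h\in G(h)$ when the kernel is a quasidifferential.

(b) A sublinear function that is nonpositive on $\ker L$ has the form $p\circ L$ with $p$ sublinear. Together with Proposition 2.1(c), this gives $\varphi_{h\circ L}=\varphi_h\circ L$ and $\rho_{h\circ L}=\rho_h\circ L$. For the same reason, the members of $G(h\circ L)$ lying below $(\varphi_h+\varepsilon\rho_h)\circ L$ are exactly the functions $p\circ L$ with $p\in G(h)$ and $p\le\varphi_h+\varepsilon\rho_h$. So the two numbers $e$ agree, and the two greatest elements correspond.

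(c) Let $h\in X_n^+$. Then $N_h=\{0\}$, so $\partial h^\diamond(0)$ has an interior point $v$. Hence each of the functions $W_h$, $W_h+W_{-h}$ and $h+W_h-\langle v,\cdot\rangle$ lies between two positive multiples of $|\cdot|$. By (1.1) and Proposition 2.1(a), these three functions are Lipschitz in $h$. Such bounds therefore hold uniformly on a neighbourhood of $h$.

On that neighbourhood, Lemma 2.7(c) shows that $\varphi_h$ and $\rho_h$ are Lipschitz in $h$, and $\rho_h$ is bounded below by a fixed positive multiple of $|\cdot|$. So Lemma 2.4 applies to any two of its members $h_1\ne h_2$, with $\eta$ and $\theta-1$ at most a constant times $\Delta(h_1,h_2)$. Its first inequality shows that $e$ is bounded on the neighbourhood. Its second inequality, with (1.1), gives the assertion. $\square$

## 3. Calculus of the extended kernels

In this section all functions are quasidifferentiable at $x$, and we omit $x$ from the notation.

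**Rule 3.1.** If $\lambda>0$ and $f_0$ is differentiable at $x$, then
$$D_\sharp(\lambda f+f_0)=[\lambda\underline\partial_\sharp f+\nabla f_0,\ \lambda\overline\partial_\sharp f].$$
The same formula holds for $D_\natural$.

**Proof.** For linear $\ell$ we have $G(\lambda h+\ell)=\lambda G(h)$. So $\omega_h$, $\varphi_h$ and $\rho_h$ are multiplied by $\lambda$, and in both constructions so is the greatest element. $\square$

The following rule corresponds to Rules 3.1 and 3.5 of [14].

**Rule 3.2.** Let $I$ be finite. Suppose that either $f=\sum_{i\in I}f_i$, or $f=\max_{i\in I}f_i$ with all values $f_i(x)$ equal. Put $E=2e(f'(x;\cdot))B_1$. In both cases
$$\overline\partial_\sharp f\subset\sum_i\overline\partial_\sharp f_i+E .$$
For the sum and the maximum, respectively,
$$\underline\partial_\sharp f\subset\sum_i\underline\partial_\sharp f_i+E,\qquad \underline\partial_\sharp f\subset\operatorname{conv}\bigcup_i\Big(\underline\partial_\sharp f_i-\sum_{j\ne i}\overline\partial_\sharp f_j\Big)+E .$$
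If $f$ satisfies $(H^+)$ and $(H^-)$, then $E=\{0\}$.

**Proof.** Put $h=f'(x;\cdot)$ and $h_i=f_i'(x;\cdot)$. In both cases $\sum G(h_i)\subset G(h)$, so $W_h\le\sum W_{h_i}$. By Baire's theorem, the upper semicontinuous functions $W_{h_i}$ have a dense set of common points of continuity. At such points $W_{h_i}=\omega_{h_i}\le k_{h_i}$. Hence
$$k_h\le\sum k_{h_i}+2e(h)|\cdot|$$
on a dense set, and so everywhere. This is the first inclusion. Adding $h$ to both sides gives the other two. $\square$

Equality cannot be expected in the sum rule even on the line, as $f_1=|\cdot|$, $f_2=-f_1$ show at $0$.

## 4. The kernel in dimension three and higher

We repeatedly use the following fact. A continuous function on $\mathbb R^n$, $n\ge3$, that is locally convex off a line is convex. Indeed, every segment is a limit of segments that miss the line.

**Lemma 4.1.** Let $n\ge3$, $h\in X_n$ and $|z|=1$. There are functions $b_m\in X_n$, $m\ge2$, and a constant $C$ depending only on $n$, with the following properties.

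(a) $b_m$ is the difference of two sublinear functions of norm at most $C$.

(b) $\|b_m\|\le1/m$ and $\|W_{\pm b_m}\|\le C/m$.

(c) If $\eta>0$ and $g_m\in G(h+\eta b_m)$, then $\|g_m\|\ge\eta/2$. Moreover, no subsequence of $(g_m)$ converges to a function differentiable at $z$.

**Proof.** Use orthonormal coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ with $z=(0,1)$. For $j\in\{1,\dots,m\}^{n-1}$ choose $v_j$ with $|v_j-j/m|<1/(4m)$. Do this so that no three $v_j$ are collinear and $h$ is differentiable at each $z_j=(v_j/m,1)$. This is possible because, by homogeneity, $h$ is differentiable at almost every point of the hyperplane $t=1$. Any three $z_j$ are then linearly independent. Put
$$s_j(y,t)=|y-tv_j/m|,\qquad b_m=\frac1m\sum_j\max\{\kappa t-s_j,0\}.$$
Here $\kappa\in(0,1]$ is so small that the cones $K_j=\{s_j\le\kappa t\}$ meet only at $0$; it will be decreased finitely many times. Clearly $\|b_m\|\le1/m$.

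Call a sublinear $g$ *adapted* if, for every $j$, the function $g-s_j/m$ is convex near $z_j$. An adapted $g$ belongs to $G(b_m)$ once $\kappa$ is small enough. Indeed, near each nonzero point of $K_j$,
$$g+b_m=(g-s_j/m)+\max\{s_j,\kappa t\}/m$$
is then convex. Outside the cones, $b_m$ vanishes locally.

(a) Consider
$$g=\max_j\Big\{\frac{s_j}{m}+5\langle v_j,y\rangle-\frac{5|v_j|^2t}{2m}\Big\}.$$
At $z_i$, the $j$-th term minus the $i$-th term equals
$$\frac{|v_i-v_j|}{m^2}-\frac{5|v_i-v_j|^2}{2m}.$$
This is negative for $j\ne i$, since $|v_i-v_j|>1/(2m)$. So $g$ is adapted. Its norm is bounded in terms of $n$, and $b_m=(g+b_m)-g$.

(b) Fix a unit vector $d$, and let $P$ be the orthogonal projection onto $d^\perp$. Group the indices with $Pz_j\ne0$ according to the value $w$ of $Pz_j/|Pz_j|$. Each group $J_w$ has at most two members. At most one index $j_0$ has $Pz_{j_0}=0$. Put
$$g_d=\max_w\Big\{\frac1m\sum_{j\in J_w}s_j+M\langle w,\cdot\rangle\Big\}+\frac{s_{j_0}}m,$$
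omitting the last term if there is no $j_0$.

If $j\in J_w$, then $\langle w,z_j\rangle>\langle w',z_j\rangle$ for $w'\ne w$. So for large $M$ the term indexed by $w$ is the largest near $z_j$, and $g_d$ is adapted. Since $w\perp d$ and $s_{j_0}(d)=0$,
$$g_d(d)+g_d(-d)\le\frac4m\max_j\|s_j\|.$$
Thus $g_d+\check g_d<C/m$ on a neighbourhood of $d$ in the unit sphere, for a suitable $C=C(n)$. Finitely many such neighbourhoods cover the sphere. Decrease $\kappa$ so that the corresponding $g_d$ all lie in $G(b_m)$. This bounds $W_{b_m}$, and Proposition 2.1(a) then bounds $W_{-b_m}$.

(c) Put $\gamma_m(y)=g_m(y,1)$. By Proposition 2.1(d) at $z_j$, the subdifferential $\partial\gamma_m(v_j/m)$ contains a ball of radius $\eta/m$. Subdifferentials of a convex function at distinct points have disjoint interiors. So the union of these $m^{n-1}$ balls has at least the volume of a ball of radius $\eta$ in $\mathbb R^{n-1}$. Its diameter is therefore at least $\eta$.

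Since $\gamma_m$ is $\|g_m\|$-Lipschitz, $\|g_m\|\ge\eta/2$. The points $v_j/m$ tend to $0$ uniformly in $j$. So if a subsequence of $(\gamma_m)$ converges to $\gamma$, then $\partial\gamma(0)$ has diameter at least $\eta$, by [12, Theorem 24.5]. $\square$

**Theorem 4.2.** For $n\ge3$, the set of $h\in X_n$ whose kernel is a quasidifferential is nowhere dense. In particular, so is the set on which $(H^+)$ and $(H^-)$ both hold.

**Proof.** By Lemma 2.7(b), it suffices to show that $Y=\{h\in X_n^+:\tau_h\in G(h)\}$ is nowhere dense. By (1.1) and Lemma 2.7(c), $Y$ is closed in $X_n^+$.

Let $h\in X_n^+$ and $\eta>0$. Choose a unit vector $z$ at which $\tau_h$ is differentiable, and put $h_m=h+\eta b_m$. By (1.2) and Lemma 4.1(a), $\Delta(h,h_m)\le C\eta$. By Proposition 2.1(a) and Lemma 4.1(b), $\|W_{h_m}-W_h\|\le C\eta/m$. Hence $\tau_{h_m}\to\tau_h$ by Lemma 2.7(c). Lemma 4.1(c) now gives $h_m\notin Y$ for large $m$. As $\eta$ is arbitrary, $Y$ has empty interior. $\square$

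**Theorem 4.3.** Let $n\ge3$. Suppose that $g_h\in G(h)$ is chosen for every $h\in X_n$, with $g_{h\circ L}=g_h\circ L$ for all invertible linear $L$. Then $\|g_h\|$ is unbounded on every neighbourhood of $0$. In particular, the choice is not continuous at $0$.

**Proof.** Suppose that $\|g_h\|\le M$ whenever $\Delta(0,h)<\varepsilon$. Apply Lemma 4.1 to the zero function. Put $h=\eta b_m$, where $\eta>2M$ and $m$ is so large that $\|W_h\|+\|h\|<\varepsilon$.

Fix a unit vector $d$, and choose $g\in G(h)$ with $g(d)+g(-d)<\varepsilon-\|h\|$. After adding a linear function to $g$, we may assume $g(d)=g(-d)$. Then $|g|$ and $|g+h|$ are less than $\varepsilon$ at $\pm d$.

Let $L_s$ fix $d$ and multiply $d^\perp$ by $s>0$. For small $s$, both $\|g\circ L_s\|$ and $\|(g+h)\circ L_s\|$ are less than $\varepsilon$. So $\Delta(0,h\circ L_s)<\varepsilon$ by (1.2), and
$$|g_h(d)|=|g_{h\circ L_s}(d)|\le M .$$
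Since $d$ is arbitrary, $\|g_h\|\le M<\eta/2$. This contradicts Lemma 4.1(c). $\square$

**Remark 1.** For $n\ge3$ the term $E$ in Rule 3.2 cannot be dropped. For sublinear $a,g$ we have $k_a=0$ and $k_{-g}=g+\check g$. Without $E$, the sum rule applied to $h=(g+h)+(-g)$ would give $k_h\le W_h$. This fails for $h=b_m$ with $m$ large.

We finish with the examples that answer Xia's question.

**Theorem 4.4.** For each $n\ge3$ there are $h_1,h_2\in X_n$, each having a $\Theta$-equivalent bounded subfamily, such that $h_1$ satisfies $(H^-)$ but not $(H^+)$, and $h_2$ satisfies $(H^+)$ but not $(H^-)$. Neither kernel is a quasidifferential.

**Proof.** It suffices to treat $n=3$. For $n>3$, compose with a linear map onto $\mathbb R^3$ and use Proposition 2.1(c).

Let $i_1,i_2,i_3$ be the standard basis. For a unit vector $d$ put $r_d=\operatorname{dist}(\cdot,\mathbb Rd)$. For $0\le\beta\le1/2$ put
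$$p(u)=\tfrac12\max\{|u_1|,|u_2|\}+\beta r_{i_3}(u).$$
This is a 1-Lipschitz seminorm with $p\ge r_{i_3}/3$. The cones
$$K=\{u:p(u)\le u_3/20\},\qquad R=\{u:r_{i_1}(u)\le|u_1|/100\}$$
meet only at $0$.

Choose an even, positively homogeneous function $\psi$ that is $C^2$ off $0$, vanishes outside $R$, and has $\psi(i_1)>0$. Scale it so that its Hessian has norm less than $1/100$ on the unit sphere. Define
$$h(u)=\max\{-p(u),-u_3/20\}+r_{i_2}(u)+\psi(u).$$

*Step 1: two convexity facts.* First, $|\cdot|/4+\psi$ is convex, by the bound on the Hessian. Second:

$(*)$ Let $u\in R$ and $d$ be nonparallel unit vectors. If their span contains a unit vector $v$ with $|v_3|\ge1/4$, then $r_d+r_{i_2}+\psi$ is convex near $u$.

To prove $(*)$, let $\nu$ and $\mu$ be unit normals to $\operatorname{span}\{u,d\}$ and $\operatorname{span}\{u,i_2\}$. The Hessians of $r_d$ and $r_{i_2}$ at $u$ are $\nu\nu^{\mathsf T}/r_d(u)$ and $\mu\mu^{\mathsf T}/r_{i_2}(u)$, and both denominators are at most 1. Now $|\nu_3|\le\sqrt{15/16}$, while $\mu$ is within $1/100$ of $\pm i_3$. Thus $|\langle\mu,\nu\rangle|<0.99$, so $\mu\mu^{\mathsf T}+\nu\nu^{\mathsf T}\ge I/100$ on $u^\perp$. The Hessian of $r_d+r_{i_2}+\psi$ is therefore positive definite on $u^\perp$. This persists at nearby points, and the Hessian always annihilates the radial direction. This proves $(*)$.

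*Step 2: $W_h=2p$, attained within a bounded family.* Fix a unit vector $d$. If $|d_3|\ge1/2$, put $g_d=p+r_d$. If $|d_3|<1/2$, let $P$ be the orthogonal projection onto $d^\perp$, and put
$$a=Pi_3/|Pi_3|,\qquad q=p(d)|\cdot|+6r_d-12\langle a,\cdot\rangle,\qquad g_d=\max\{p,q\}+r_d .$$
In both cases $g_d$ is sublinear, $g_d(\pm d)=p(d)$ and $\|g_d\|\le20$.

Consider the second case. The 1-Lipschitz functions $p(d)|\cdot|$ and $p$ agree on $\mathbb Rd$, so they differ by at most $2r_d$. Hence
$$q<p\ \text{ where }\langle a,\cdot\rangle>\tfrac23r_d,\qquad q>p\ \text{ where }\langle a,\cdot\rangle<\tfrac13r_d .$$
A nonzero point of $K$ is a positive multiple of $i_3+w$ with $|w|\le3/20$. Since $|Pi_3|>\sqrt3/2$, the first alternative holds at every such point.

We check that $g_d+h$ is convex near each unit vector $u\notin\mathbb Rd$.

- If $u\in K$, then near $u$ we have $g_d+h=\max\{0,p-u_3/20\}+r_{i_2}+r_d$.
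- If $u\notin K\cup R$, then near $u$ the function $h$ is $r_{i_2}$ plus a linear function.
- If $u\in R$, then near $u$ the function $h$ is $r_{i_2}+\psi$ plus a linear function. When $|d_3|\ge1/2$, apply $(*)$ with $v=d$. When $|d_3|<1/2$ and $\langle a,u\rangle\ge r_d(u)/3$, apply $(*)$ with $v=Pu/|Pu|$, for which $v_3=|Pi_3|\langle a,u\rangle/r_d(u)>1/4$. In the remaining case $g_d=q+r_d$ near $u$ and $p(d)>1/4$, so the convexity of $|\cdot|/4+\psi$ applies.

Thus $h\in X_3$, $g_d\in G(h)$ and $W_h\le2p$. Proposition 2.1(d) at $z=i_3$ gives $W_h\ge2p$. So $g_d$ attains $W_h(d)$, and $g_d+h$ attains $W_{-h}(d)$. Both $h$ and $-h$ therefore have $\Theta$-equivalent bounded subfamilies. Since $W_{\pm h}$ is continuous, Lemma 2.2 reduces the hypotheses to the convexity of $\pm h+W_{\pm h}$ and of $W_{\pm h}$.

*Step 3: the choice of $\beta$.* Put $F_\lambda=\lambda r_{i_3}+r_{i_2}+\psi$ for $\lambda\ge0$. This function is locally convex off $R$. The function $F_1$ is convex, by $(*)$ with $d=v=i_3$. The function $F_0$ is not convex, because $F_0(1,s,0)=1+\psi(1,s,0)$ is bounded and nonconstant in $s$. Hence there is a least $\lambda_0\in(0,1]$ for which $F_{\lambda_0}$ is convex.

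Off $R$, the function $h+W_h=h+2p$ is locally convex. Near each nonzero point of $R$, up to linear functions,
$$h+W_h=F_{2\beta},\qquad W_{-h}=2p+h+\check h=2F_\beta .$$

Take $\beta=0$ and $h_1=h$. Then $W_{h_1}=2p$ is convex, and $h_1+W_{h_1}$ is not.

Take $\beta=\lambda_0/2$ and $h_2=-h$. Then $h+W_h$ is convex, and so is its reflection $\check h+W_h=h_2+W_{h_2}$. But $W_{h_2}$ is not convex, because $\beta<\lambda_0$.

Finally, if a kernel is a quasidifferential, the two equalities in Lemma 2.2 are equivalent. So neither of these two kernels is a quasidifferential. $\square$

**Remark 2.** For $\beta=\lambda_0/2$, the function $h$ itself satisfies both hypotheses. Yet its kernel is not of the form $[\underline\partial h+\overline\partial h,\ \overline\partial h-\overline\partial h]$ for any single quasidifferential. Indeed, $W_h=g+\check g$ with $g\in G(h)$ would make $W_{-h}=(g+h)+(\check g+\check h)$ convex. So this feature of the one-dimensional kernel [14, Theorem 2.8] is lost in $\mathbb R^3$, even under Xia's hypotheses.
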